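# Sharp rates for large covariance estimation under marginal tail conditions: beyond the NOVELIST bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Fryzlewicz bound the operator norm error of their NOVELIST estimator over a class of $\ell_q$-sparse covariance matrices, $0\le q<1$, assuming only that each coordinate is sub-Gaussian. We find the minimax rate in this model, up to constants, for every sample size, dimension and sparsity radius $c_0\ge2$. We also find it when the coordinates have only $\nu>10$ moments. Between the thresholding regime and the sample covariance regime lies a third, where the logarithmic factor moves to the denominator. For example, with $\nu>10$ moments, bounded spectrum and $s=p^a$ nonzero entries per row, $1/2<a\le 1/2+1/(\nu-2)$, the rate is $\min\{1,s/\sqrt{n\log p}\}$. A new polynomial target, tuned with the class parameters, attains the rate in this regime.

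## INTRODUCTION

### Importance and difficulty

- A tail condition on single coordinates leaves their dependence unrestricted. Joint sub-Gaussianity is much stronger (Kuchibhotla and Chakrabortty, 2022).
- Under marginal conditions, errors in different sample covariances can align, and rare observations can create large spurious eigenvalues. Gaussian rates therefore need not apply.

### Existing results

- **NOVELIST.** For sub-Gaussian coordinates, shrinkage intensity $\delta$ and threshold $M'\sqrt{\log p/n}=o(1)$ with $M'$ large, Proposition 1 of Huang and Fryzlewicz's poster gives the error
$$O_p\Big((1-\delta)p\sqrt{\log p/n}\Big)+O_p\Big(\delta c_0(\log p/n)^{(1-q)/2}\Big).\tag{1}$$
Their 2019 article adds an improved version for $p/n\to0$.
- **Thresholding.** The second term comes from Bickel and Levina (2008) and Rothman *et al.* (2009). Cai and Zhou (2012) show that it is minimax for jointly sub-Gaussian data when $p\ge n^{\beta}$, $\beta>1$, and $1\lesssim c_0\lesssim n^{(1-q)/2}(\log p)^{-(3-q)/2}$. For Gaussian spiked models, Deshpande and Montanari (2016) reduce $\log p$ to $\max\{1,\log(p/s^2)\}$.
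- **Matrix concentration.** Our bounds for linear statistics follow the approach of Rudelson (1999) and, in their use of Schur products, Chen *et al.* (2012).
- **Polynomial methods.** We borrow unbiased polynomial estimation and moment matching from Lepski *et al.* (1999) and Cai and Low (2011). Collier *et al.* (2017, 2020) find related logarithmic transitions for scalar functionals of sparse normal means.

Our main result, Proposition 1, replaces (1) by matching upper and lower bounds with no growth conditions.

## METHODS

### NOVELIST estimator

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a centred vector $X\in\mathbb R^p$ with covariance $\Sigma=(\sigma_{ij})$. Write $\hat\Sigma=n^{-1}\sum_tX^{(t)}X^{(t)T}$. NOVELIST is
$$\hat\Sigma^N=(1-\delta)\hat\Sigma+\delta T(\hat\Sigma,\lambda).$$
Here $T$ acts entrywise, $T(z,\lambda)=0$ for $|z|\le\lambda$, and $|T(z,\lambda)-z|\le\lambda$. Soft and hard thresholding both qualify.

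### A polynomial target

Fix an odd integer $D$, an integer $R\ge1$ and $\tau>0$. Define the even polynomial $Q$ by $Q(2\sin t)=\sin(Dt)/(D\sin t)$, and put
$$P(z)=z\sum_{j=0}^{R-1}\binom{2R-1}{j}Q(z)^{2j}\{1-Q(z)^2\}^{2R-1-j}=\sum_k\pi_kz^k.$$
This polynomial has degree at most $4RD$ and acts on $[-1,1]$ as a smooth threshold at level $1/D$. Let $Y_j=X_j1\{|X_j|\le\tau\}$. When $4RD\le n$, define
$$\hat P_{ij}=\sum_k\pi_k\binom nk^{-1}\sum_{t_1<\dots<t_k}\ \prod_{a=1}^kY_i^{(t_a)}Y_j^{(t_a)}.\tag{2}$$
Thus $\hat P_{ij}$ is unbiased for $P(EY_iY_j)$. The inner sums are elementary symmetric polynomials, so each entry needs polynomially many arithmetic operations.

### Motivation: removing the linear term

The error of (2) expands into terms of degree $1,2,\dots$ in the observations. Rare large observations inflate the norm of the linear term, but not of the higher terms (Lemma 2). Since $P'(0)=0$, the linear term vanishes at zero entries.

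## CONSISTENCY AND PROPERTIES

### Consistency

We impose one of two conditions on every coordinate:

- **(G)** $E\exp(X_j^2)\le e$;
- **(M)** $E|X_j|^\nu\le1$, for a fixed $\nu>10$.

After rescaling, (G) is the assumption behind (1), read uniformly in $j$. Both conditions give $\sigma_{jj}\le1$. Let $\mathcal F$ consist of the centred laws that satisfy the chosen condition and
$$\max_i\sum_j|\sigma_{ij}|^q\le c_0,\qquad\|\Sigma\|\le\Lambda,$$
where $0^0=0$. The first constraint implies $\|\Sigma\|\le c_0$, so **$\Lambda=c_0$ gives the class used in (1)**. Define
$$r=\frac p\Lambda,\qquad \ell=\log(er),\qquad x=\frac{p\Lambda\ell}{c_0^2n^q},\qquad L=\frac{\log(e+x)}{\log(e+1/x)}.$$
Set $\omega=\ell$ under (G) and $\omega=r^{1/(\nu-2)}$ under (M).

**Proposition 1 (minimax rate).** *Assume (G) or (M). For all $0\le q<1$, $n\ge1$ and $2\le\Lambda\le c_0\le p$,*
$$\mathcal R:=\inf_{\tilde\Sigma}\sup_{\mathcal F}E\|\tilde\Sigma-\Sigma\|\ \asymp\ \min\Big\{\Lambda,\ \ \omega\sqrt{\frac{p\Lambda}n},\ \ c_0\Big(\frac Ln\Big)^{(1-q)/2}\Big\}.\tag{3}$$
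*The constants depend only on $q$ and, under (M), on $\nu$.*

Depending on the parameters, the rate is attained by zero, by $\hat\Sigma$, by a thresholded median of means, or by $\hat P$. Write the last two terms of (3) as $\Lambda\psi_1$ and $\Lambda\psi_2$. Then
$$\psi_1^2=\frac{r\omega^2}n,\qquad\psi_2^2=\frac{r\ell}n\cdot\frac{L^{1-q}}x,\qquad\psi:=\min(\psi_1,\psi_2).\tag{4}$$

**Proposition 2 (ordinary NOVELIST).** *Under (G), uniformly on $\mathcal F$, for all real $\delta$ and $\lambda>0$,*
$$E\|\hat\Sigma^N-\Sigma\|\le C|1-\delta|\underbrace{\min\Big\{\Lambda(\psi_1+\psi_1^2),\frac p{\sqrt n}\Big\}}_{A}+C|\delta|\underbrace{\Big\{c_0\lambda^{1-q}+\frac p{\sqrt n}e^{-cn\min(\lambda,\lambda^2)}\Big\}}_{B}.$$

This implies (1). If $\lambda_{\min}(\Sigma)\ge\varepsilon_0>0$, any of these upper bounds that tends to zero also holds in probability for the inverse. Indeed, $\|\tilde\Sigma^{-1}-\Sigma^{-1}\|\le2\varepsilon_0^{-2}\|\tilde\Sigma-\Sigma\|$ once $\|\tilde\Sigma-\Sigma\|\le\varepsilon_0/2$.

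### δ and rate of convergence

The balancing weight $\tilde\delta=A/(A+B)$ gives a bound of order $\min(A,B)$. Assume (G) and $\psi\le1$.

(a) If $x\ge r^\epsilon$ for a fixed $\epsilon>0$, NOVELIST is minimax with $\delta=1$ and $\lambda$ a large multiple of $\sqrt{\ell/n}$.

(b) If $x\le\ell^{-2}$, it is minimax with $\delta=0$.

(c) Between these ranges, $\hat P$ can improve on the NOVELIST bound. For $q=0$, bounded $\Lambda$ and $c_0^2\asymp p\log p$, the gain is of order $\sqrt{\log p}$.

The following corollaries are substitutions in (3).

**Scenario 1.** $q=0$, $c_0=s$, $\Lambda$ is bounded and $p\ge16$.

**Corollary 1.** *Let $s_*^2=p\log^2p\,\log\log p$ under (G), and $s_*^2=p^{\nu/(\nu-2)}\log p$ under (M). The minimax rate is the smaller of $1$ and*

1. *$s\sqrt{\log(e+p\log p/s^2)/n}$, if $s^2\le p\log p$;*
2. *$s\big/\sqrt{n\log\{e+s^2/(p\log p)\}}$, if $p\log p\le s^2\le s_*^2$;*
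3. *$\omega\sqrt{p/n}$, if $s\ge s_*$.*

**Scenario 2.** $q>0$, $c_0$ is bounded and $p\asymp n^\gamma$ for a fixed $\gamma>0$.

**Corollary 2.** *As $n\to\infty$, the minimax rate is*

1. *$(\log n/n)^{(1-q)/2}$, if $\gamma>q$;*
2. *$(\log\log n/n)^{(1-q)/2}$, if $\gamma=q$;*
3. *$(n\log n)^{-(1-q)/2}$, under (M), if $q(1-2/\nu)\le\gamma<q$;*
4. *$\omega\sqrt{p/n}$ in the remaining cases.*

**Scenario 3.** $c_0$ may grow, and $\Lambda=c_0$.

**Corollary 3.** *For $q=0$ the minimax rate is $c_0\min\{1,\sqrt{\log(ep/c_0)/n}\}$. For $q>0$ and $p/c_0\asymp n^\gamma$, it is $c_0$ times the rate of Corollary 2 in dimension $p/c_0$.*

## DISCUSSION AND SUMMARY

- **Role of the tails.** The sparse term of (3) is the same under (G) and (M). The tails determine only where the sample covariance takes over.
- **Cost of marginal assumptions.** For Gaussian data with bounded spectrum and $p\le n$, the error of $\hat\Sigma$ is $O(\sqrt{p/n})$. By Corollary 1, no estimator can guarantee this in general under (G) alone.
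- **Limitations.** The tuning uses the class parameters, and our constants are not intended for practice. We do not claim that $\nu>10$ is necessary or that the bound for the inverse is sharp. Item (c) compares upper bounds and does not prove that ordinary thresholding must fail.

## APPENDIX: PROOFS

Constants $c,C$ depend only on $q,\nu$. Under (G) we take $\nu=12$ in A.2–A.4, so that $E|X_j|^\nu\le C$ in both models. The entrywise product is $\circ$, and $\Gamma=\sqrt{p\Lambda\ell}$. We use three standard facts.

**(F1) Schur products.** For positive semidefinite $A,A'$, the product $A\circ A'$ is positive semidefinite and monotone in each factor. Moreover, $\|A\circ A'\|\le\|A\|\max_jA'_{jj}$.

**(F2) Matrix Bernstein inequality** (Tropp, 2015, Corollary 7.3.2). Let $Z$ be a sum of independent centred symmetric matrices of norm at most $b$. If $\|EZ^2\|\le v$ and $\operatorname{tr}EZ^2\le dv$ with $d\ge1$, then
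$$E\|Z\|\le C\{\sqrt{v\log(ed)}+b\log(ed)\}.$$
To obtain this form, append a zero row and column and use the variance bound $EZ^2\oplus v$.

**(F3) Riesz's formula** (Zygmund, 1959, Chapter X). For a trigonometric polynomial $f$ of degree at most $J$, and $t_i=(2i-1)\pi/(2J)$,
$$f'(0)=\frac1{4J}\sum_{i=1}^{2J}\frac{(-1)^{i+1}f(t_i)}{\sin^2(t_i/2)}.$$

### A.1 Sample covariance and thresholding

**Lemma 1.** *(a) $E\|\hat\Sigma-\Sigma\|\le C\min\{\Lambda(\psi_1+\psi_1^2),p/\sqrt n\}$.*

*(b) For any random symmetric $\Delta$,*
$$E\|T(\Sigma+\Delta,\lambda)-\Sigma\|\le3c_0\lambda^{1-q}+3p\max_{ij}\big(E\Delta_{ij}^21\{|\Delta_{ij}|>\lambda/2\}\big)^{1/2}.$$

*Proof.* (a) The Frobenius norm gives $Cp/\sqrt n$. Put $W=\|X\|_2^2/p$, and let $Z_A$ be the centred sample mean of $XX^T1_A$. Then $E\|Z_A\|_F\le p(EW^21_A/n)^{1/2}$. If $W\le t$ on $A$, then $EZ_A^2\preceq(pt/n)E[XX^T1_A]$, so (F2) gives
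$$E\|Z_A\|\le C\Lambda(\sqrt u+u),\qquad u=\frac{rt}n\log(e+rEW1_A).$$

Under (G), $Ee^W\le e$. The event $W\le2\ell$ has $u\le C\psi_1^2$. On its complement use the Frobenius bound and $EW^21\{W>2\ell\}\le C/r$.

Under (M), $EW^{\nu/2}\le1$, so $EW^21\{W>\omega^2\}\le\omega^2/r$. The shell $A_j=\{2^{-j-1}\omega^2<W\le2^{-j}\omega^2\}$ has $rEW1_{A_j}\le2^{(j+1)(\nu/2-1)}$. Hence its $u$ is at most $C(j+1)2^{-j}\psi_1^2$. Sum over $j\ge0$.

(b) Distinguishing whether $|\Delta_{ij}|$ and $|\sigma_{ij}|$ exceed $\lambda/2$, the entrywise error is at most
$$3\min(|\sigma_{ij}|,\lambda)+3|\Delta_{ij}|1\{|\Delta_{ij}|>\lambda/2\}.$$
Bound the first matrix by its row sums and the second by its Frobenius norm. ∎

*Proof of Proposition 2.* Take $\Delta=\hat\Sigma-\Sigma$. We have $E\Delta_{ij}^4\le C/n^2$. Under (G), the scalar Bernstein inequality gives $\Pr(|\Delta_{ij}|>\lambda/2)\le2e^{-cn\min(\lambda,\lambda^2)}$. Apply Cauchy–Schwarz and Lemma 1. ∎

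### A.2 Entrywise products of sampling errors

Let $Y$ satisfy $|Y_j|\le\tau$, $E|Y_j|^\nu\le C$ and $\|EYY^T\|\le C\Lambda$. For independent copies, put
$$\eta_t=Y^{(t)}Y^{(t)T}-EYY^T,\qquad U_k=\binom nk^{-1}\sum_{t_1<\dots<t_k}\eta_{t_1}\circ\dots\circ\eta_{t_k}.$$

**Lemma 2.** *Suppose $\ell^2\tau^2\le n^{1/2}r^{-1/4}$. For a deterministic symmetric $B$, let $\beta=\max_i(p^{-1}\sum_jB_{ij}^4)^{1/4}$. Then*
$$E\|B\circ U_1\|\le Cn^{-1/2}\big(r^{1/(\nu-2)}\Gamma\beta+r^{-1/4}\|B\|\big),\tag{5}$$
$$E\|B\circ U_k\|\le(C_0\sqrt{k/n})^k(1+r/n)^{1/4}\,\Gamma\beta,\qquad2\le k\le n.\tag{6}$$

*Proof.* **Step 1: covariance of a row.** Let $S_i=\operatorname{Cov}(Y_iY)$ and $A_{i,u}=E[YY^T1\{Y_i^2>u\}]$. Then $S_i\preceq\int_0^\infty A_{i,u}\,du$ and $\|A_{i,u}\|\le C\Lambda$. By Hölder's inequality, the diagonal entries of $A_{i,u}$ are at most $C(1+u)^{1-\nu/2}$. Using the trace in the first line and (F1) in the second,
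$$\begin{aligned}\|S_i\|&\le C\int_0^\infty\min\{\Lambda,p(1+u)^{1-\nu/2}\}\,du\le C\Lambda r^{2/(\nu-2)},\\ \|S_i\circ S_{i'}\|&\le C\Lambda\int_0^\infty\!\!\int_0^\infty\{1+\max(u,u')\}^{1-\nu/2}\,du\,du'\le C\Lambda.\end{aligned}\tag{7}$$

**Step 2: independent blocks.** Take $k$ disjoint blocks of $m=\lfloor n/k\rfloor\ge n/(2k)$ observations. Let $\xi_h$ be $m^{-1/2}$ times the sum of $\eta_t$ over block $h$. Put $M_0=B$ and $M_h=M_{h-1}\circ\xi_h$. Averaging $m^{-k/2}M_k$ over permutations of the sample gives $B\circ U_k$ (Hoeffding, 1963). Thus
$$E\|B\circ U_k\|\le m^{-k/2}E\|M_k\|.$$
Also $E\|M_h\|_F^2\le C^hp^2\beta^2$. If $k>\ell$, then $p\le e^{k/2}\sqrt{p\Lambda}$, and (6) follows. Assume from now on that $k\le\ell$.

Let $V_h=E(M_h^2\mid M_{h-1})$. Since $M\circ YY^T=\operatorname{diag}(Y)M\operatorname{diag}(Y)$, we have $\|M\circ\eta_t\|\le2\tau^2\|M\|$. Apply (F2) conditionally, with $v=\|V_h\|+\operatorname{tr}V_h/r$ and $d=r$. As $\ell\tau^2/\sqrt m\le Cr^{-1/4}$,
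$$E\|M_h\|\le C\{\ell(E\|V_h\|+C^hp\Lambda\beta^2)\}^{1/2}+Cr^{-1/4}E\|M_{h-1}\|.\tag{8}$$

**Step 3: the conditional variance.** If $B_j$ is column $j$ of $B$, then
$$EV_h=\sum_j\operatorname{diag}(B_j)\,S_j^{\circ h}\,\operatorname{diag}(B_j).$$
Each row of $B$ has squared length at most $p\beta^2$. So (7) and (F1) give
$$\|V_1\|\le Cp\Lambda r^{2/(\nu-2)}\beta^2,\qquad\|EV_h\|\le C^hp\Lambda\beta^2\quad(h\ge2).$$

Fix $h\ge2$ and $i,i'$. Then $(V_h)_{ii'}=\sum_ja_j\prod_{g<h}\chi_{g,j}$, where
$$a_j=B_{ij}B_{i'j}(S_j)_{ii'},\qquad\chi_{g,j}=(\xi_g)_{ij}(\xi_g)_{i'j}.$$
The vectors $\chi_g$ are independent and identically distributed. For $w\in\mathbb R^p$, write
$$w^T\chi_1=m^{-1}\sum_{t,t'\le m}f_{tt'},\qquad f_{tt'}=\sum_jw_j(\eta_t)_{ij}(\eta_{t'})_{i'j}.$$
Distinct terms are uncorrelated, except possibly $f_{tt'}$ and $f_{t't}$. Using eighth moments and (7),
$$\operatorname{Var}(w^T\chi_1)\le2w^T(S_i\circ S_{i'})w+C\|w\|_1^2/m\le C(\Lambda+p/m)\|w\|_2^2.$$

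Put $F=E\chi_1\chi_1^T$ and $F_0=E\chi_1E\chi_1^T$. Both have bounded diagonals. The covariance matrix of $\chi_1\circ\dots\circ\chi_{h-1}$ is
$$F^{\circ(h-1)}-F_0^{\circ(h-1)}=(F-F_0)\circ\sum_{g=0}^{h-2}F^{\circ g}\circ F_0^{\circ(h-2-g)}.$$
By (F1), $\operatorname{Var}(V_h)_{ii'}\le C^h(\Lambda+p/m)\sum_ja_j^2$. Furthermore,
$$\sum_{i,i',j}B_{ij}^2B_{i'j}^2(S_j)_{ii'}^2\le\sum_j\|S_j\circ S_j\|\sum_iB_{ij}^4\le C\Lambda p^2\beta^4.$$
Consequently,
$$E\|V_h\|\le\|EV_h\|+E\|V_h-EV_h\|_F\le C^hp\Lambda\beta^2(1+r/m)^{1/2}.$$

**Step 4: induction.** With $h=k=1$, (8) gives (5). For any $k\le\ell$, it gives $E\|M_1\|\le Cr^{1/4}\Gamma\beta$, because $\|B\|\le p\beta\le\sqrt r\,\Gamma\beta$. Induction in (8) now yields
$$E\|M_h\|\le C^h(1+r/m)^{1/4}\Gamma\beta\qquad(h\ge2).$$
Since $m\ge n/(2k)$, (6) follows. ∎

### A.3 The polynomial

Write $\lambda=1/D$ and $P_k=P^{(k)}/k!$.

**Lemma 3.** *There is an absolute $\epsilon_1>0$ such that, for $\sigma\in[-1,1]$ and $k\ge1$:*

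1. $|P(\sigma)-\sigma|\le4\min(|\sigma|,\lambda)$;
2. $|P_k(\sigma)|\le2\lambda9^R\{17R/(k\lambda)\}^k$;
3. $|P_k(\sigma)|\le\lambda e^{-2R}(\epsilon_1\lambda)^{-k}$ *if* $|\sigma|\le\epsilon_1\lambda$;
4. $|P_1(\sigma)|\le C^R\min(1,|\sigma|/\lambda)$.

*Proof.* For complex $z=2\sin t$, we have $Q(z)=D^{-1}\sum_{|j|\le(D-1)/2}e^{2\mathrm ijt}$. Hence
$$|Q(z)|\le e^{D|\operatorname{Im}t|},\qquad|zQ(z)|\le2\lambda e^{D|\operatorname{Im}t|}.$$
For real $\sigma$,
$$\sigma-P(\sigma)=\sigma\Pr\{\operatorname{Bin}(2R-1,Q(\sigma)^2)\ge R\}.$$
The probability is at most $2Q(\sigma)^2$ by Markov's inequality. This proves 1.

Write $t=t_1+\mathrm it_2$. If $|\cos t_1|\ge1/2$, then $|\operatorname{Im}z|\ge|t_2|$. Otherwise $|\operatorname{Re}z|\ge\sqrt3\cosh t_2$. In either case $|t_2|\le\frac32|z-\sigma|$. Bounding the terms of the binomial sum for $z-P(z)$ gives
$$|z-P(z)|\le\lambda9^Re^{6R|z-\sigma|/\lambda}.$$
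Cauchy's estimate with radius $k\lambda/(6R)$ proves 2.

Since $1-Q^2$ vanishes to second order at $0$, $P$ vanishes there to order at least $2R+1$. With $A=10e^6$, Schwarz's lemma gives
$$|P(z)|\le\lambda A^R(|z|/\lambda)^{2R+1}\qquad(|z|\le\lambda).$$
Take $\epsilon_1=1/(2e\sqrt A)$. Cauchy's estimate with radius $\epsilon_1\lambda$ proves 3. Radius $|\sigma|$ proves 4 for $|\sigma|\le\lambda/2$, and part 2 covers the other $\sigma$. ∎

### A.4 Upper bound in Proposition 1

The zero estimator and Lemma 1(a) give $\mathcal R\le C\Lambda\min(1,\psi_1)$. It remains to prove $\mathcal R\le C\Lambda\psi_2$ when $\psi_2\le1$. Note that $x\le r\ell$, that $L\ge1$ for $x\ge1$, and that
$$\frac{L^{1-q}}x\ge\frac1{x\log(e+1/x)}\ge\frac34\qquad(x\le1).\tag{9}$$
Below we choose a large $K$, then a small $c_1$, then a large $r_0$. If $r\le r_0$ or $x<1/r$, then (4) and (9) give $\psi_1\le C\psi_2$, which suffices. So let $r>r_0$.

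**The range $x>r^{c_1}$.** Here $L\asymp\ell$. Let $g$ be the least odd integer with $g\ge4\ell$. If $n<g$, then $\psi_2\ge c$ and the zero estimator suffices.

Otherwise, estimate each $\sigma_{ij}$ by the median of $g$ block means. Chebyshev's inequality and a union bound over sets of blocks give
$$\Pr(|\Delta_{ij}|>t)\le(t_0/t)^g,\qquad t_0=C\sqrt{g/n}.$$
Threshold at $\lambda=2et_0$. Lemma 1(b) bounds the risk by $3c_0\lambda^{1-q}+Cpt_0e^{-g/2}\le C\Lambda\psi_2$.

**The range $1/r\le x\le r^{c_1}$.** Use $\hat P$ with
$$R=\lceil\log(e+x)\rceil,\qquad\tau=\{n(1+x)\}^{1/(\nu-2)},$$
and let $D$ be the largest odd integer not exceeding $K^{-1}\sqrt{n/L}$. By (4) and (9),
$$\frac r{n(1+x)}\le2\psi_2^2\le2.\tag{10}$$
Also $L,1/L,R\le C\ell$. For small $c_1$ and large $r_0$, therefore, $D$ exists and $4RD\le n$. Since $2/(\nu-2)<1/4$, we also have
$$\ell^2\tau^2n^{-1/2}\le C\ell^2(1+x)^{1/2}r^{2/(\nu-2)-1/2}\le r^{-1/4}.$$
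Put $\lambda=1/D$ and $s=c_0\lambda^{-q}$. Then
$$\lambda\ge K\sqrt{L/n},\qquad\lambda s\asymp\Lambda\psi_2,\qquad\Gamma/s\asymp(xL^q)^{1/2}.$$
In particular,
$$\frac\Gamma s\Big(\frac sp\Big)^{1/4}=\Big(\frac\Gamma s\Big)^{3/4}\Big(\frac\ell r\Big)^{1/8}\le C(1+x)\Big(\frac\ell r\Big)^{1/8}.\tag{11}$$

*Bias.* Let $\bar\Sigma=EYY^T$. Its entries lie in $[-1,1]$ and differ from those of $\Sigma$ by at most $C\tau^{2-\nu}$. By (10), the absolute row sums of $\bar\Sigma-\Sigma$ are at most $C\Lambda\psi_2$. Thus Lemma 2 applies, with constants independent of $K$, and
$$\max_i\sum_j\min(|\bar\sigma_{ij}|,\lambda)\le C\lambda s.\tag{12}$$
Expanding the products in (2) about their means gives
$$\hat P=P(\bar\Sigma)+\sum_{k\ge1}P_k(\bar\Sigma)\circ U_k,$$
with the polynomials applied entrywise. Lemma 3(1) and (12) give $\|P(\bar\Sigma)-\Sigma\|\le C\lambda s$.

*Linear term.* By Lemma 3(4) and (12), $B=P_1(\bar\Sigma)$ has $\beta\le C^R(s/p)^{1/4}$ and $\|B\|\le C^Rs$. By (5) and (11),
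$$E\|B\circ U_1\|\le C\lambda s\,(1+x)^C\ell\,\big(r^{1/(\nu-2)-1/8}+r^{-1/4}\big)\le C\lambda s,$$
because $\nu>10$ and $c_1$ is small.

*Higher terms.* Put $w_k=(C_0\sqrt{k/n})^k$ and $\chi=17C_0R/(K\sqrt L)$. Lemma 3(2) gives $|P_k(\sigma)|w_k\le2\lambda9^R(\chi/\sqrt k)^k$. Since $\sup_k(2\chi/\sqrt k)^k\le e^{\chi^2}$,
$$\sum_kw_k\sup_{|\sigma|\le1}|P_k(\sigma)|\le2\lambda9^Re^{\chi^2}.\tag{13}$$

If $x\le1$, then $R=2$, and $\chi^2\le\frac12\log(e+1/x)$ for large $K$. By (6), (10) and (13), the higher terms contribute at most $C\lambda\Gamma x^{-1/2}\le C\lambda s$.

If $x>1$, then $L\ge R/3$, so $\chi\le\sqrt R/2$ for large $K$. Split each $P_k(\bar\Sigma)$ according to whether $|\bar\sigma_{ij}|>\epsilon_1\lambda$.

- By (12), each row has at most $Cs$ large entries. By (6), (10), (11) and (13), they contribute at most $C\lambda s\,x^C(\ell/r)^{1/8}\le C\lambda s$.
- For small entries and $k\le7R$, Lemma 3(3) gives $|P_k|w_k\le\lambda e^{-2R}2^{-k}$ when $K$ is large. For $k>7R$, use $|P_k|w_k\le2\lambda9^R2^{-k}$. These bounds sum to at most $3\lambda e^{-2R}$. The contribution is at most $C\lambda\Gamma x^{-7/4}\le C\lambda s$.

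Hence $E\|\hat P-\Sigma\|\le C\lambda s\le C\Lambda\psi_2$. ∎

### A.5 Lower bound in Proposition 1

**Reductions.** The minimax risk is nonincreasing in $n$. Also $\psi\to0$ as $n\to\infty$, and consecutive values of $\psi$ have bounded ratios. By increasing $n$, it therefore suffices to prove $\mathcal R\ge c\Lambda\psi$ when $\psi\le\kappa_0$, a small constant.

Let $b=\lfloor\Lambda/2\rfloor$ and $\bar c=c_0/\Lambda\ge1$. Call a centred law on $\mathbb R^d$, $d\le p/b$, *admissible* if it satisfies the tail condition and its covariance has norm at most $2$ and off-diagonal $\ell_q$ row sums at most $\bar c$. Repeating each coordinate $b$ times and padding with zeros gives a law in $\mathcal F$. Compressing an estimator to the block-constant vectors shows that $\mathcal R$ is at least $b$ times the minimax risk over admissible laws. We show that the latter is at least $c\psi$.

Every vector below is multiplied by an independent random sign, so it is centred. For bounded $r$, compare scalar Bernoulli variables with means $1/2$ and $1/2+1/(4\sqrt n)$. Le Cam's two-point bound gives $c/\sqrt n\ge c\psi$.

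Now fix a small $\kappa$ and take $r$ sufficiently large. All $o(1)$ terms are uniform as $r\to\infty$. Let $d$ be the largest power of two not exceeding $p/b$, so $r\le d\le4r$. Index coordinates by $\mathbb G=\mathbb F_2^{\log_2d}$, and define
$$h_v(g)=(-1)^{v\cdot g},\qquad\hat\theta(v)=\sum_g\theta_gh_v(g).$$
The matrix $(\theta_{g+g'})$ has orthogonal eigenvectors $h_v$ and eigenvalues $\hat\theta(v)$.

We use Fano's inequality in the following form. If $N\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log N$ from a common law, a uniformly chosen index $u$ cannot be recovered with probability above $1/2$. On the other hand, suppose the eigenvalue at $h_u$ exceeds all others by $\Delta$. An estimator with risk at most $\Delta/30$ then recovers $u$ with probability at least $0.9$, by maximising $h_v^T\tilde\Sigma h_v$.

**Case 1: $x\ge1$.** Here $\psi_2\le C\psi$. Put $\eta=\kappa\sqrt{L/n}$ and $s=\lfloor\bar c\eta^{-q}\rfloor$. Then
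$$1\le s\le d-1,\qquad\tfrac12\kappa^{1-q}\psi_2\le s\eta\le1,\qquad s^2\le\kappa^{-2q}r\ell/x.$$
Given $u\in\mathbb G$, draw a uniform $s$-subset $S$ of $\mathbb G\setminus\{0\}$, and set $\theta_g=\eta h_u(g)1\{g\in S\}$. Observe $h_v$ with probability $\{1+\hat\theta(v)\}/d$. This law is admissible, with covariance $I+(\theta_{g+g'})$.

Let $\mathbb P_u$ be the sample law averaged over $S$, and let $\mathbb P_*$ correspond to $\theta=0$. For an independent copy $S'$, orthogonality and Hoeffding's (1963) comparison with sampling with replacement give
$$1+\chi^2(\mathbb P_u,\mathbb P_*)=E(1+\eta^2|S\cap S'|)^n\le\exp\Big\{\frac{s^2(e^{\kappa^2L}-1)}{d-1}\Big\}\le\exp\Big(\frac{C\kappa^{2-2q}\ell}{\sqrt x}\Big).$$
The last step uses $e^{\kappa^2L}-1\le C\kappa^2\sqrt x$.

If $x\ge\ell^2$, this divergence is small. Every alternative covariance is at distance $s\eta$ from $I$, so Le Cam's bound gives risk at least $cs\eta$.

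If $x<\ell^2$, then $s\ge r^{1/3}$. By Hoeffding's inequality, $\hat\theta(v)\le s\eta/2$ for all $v\ne u$, except with probability at most $de^{-s/8}=o(1)$. Meanwhile $\hat\theta(u)=s\eta$, and $\mathrm{KL}(\mathbb P_u,\mathbb P_*)\le\log(1+\chi^2)\le\frac14\log d$. Fano's inequality again gives risk at least $cs\eta\ge c\psi$.

**Case 2: $x<1$.** We split a sparse perturbation into a rank-one mean, carried by rare observations, and a remainder hidden by moment matching.

*Parameters.* Put $\zeta=n\psi^2/(r\ell)$. By (4) and (9),
$$c\le\zeta\le\min(\omega^2/\ell,1/x),\qquad\zeta\le Cd^{1/4}.$$
For small $\kappa_0$ it follows that $n\ge12d\log d$. Define
$$\rho=\kappa\psi,\quad J=\lceil3\log(e+\zeta)\rceil,\quad a=\frac{\sqrt J}{10},\quad m=\Big\lceil\frac nd\Big\rceil,\quad\varsigma^2=\frac2{\pi md},\quad\epsilon=\frac{\rho J}{d\varsigma a}.$$
Then $\varsigma\asymp n^{-1/2}$ and $LJ\le C$. Also $d\epsilon^2\asymp\kappa^2\zeta\ell J$, so $\epsilon=o(1)$.

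Choose a number $N$ and an amplitude $H$ as follows.

- Under (G), take $N=\lfloor\sqrt d\rfloor$ and $H^2=\frac12\log d$.
- Under (M), take $N=\lfloor\sqrt d\rfloor$ if $\zeta\le d^{1/(\nu-2)}$ and $N=16$ otherwise. Set $H^{\nu-2}=d/(2N)$.

In every case,
$$\ell/\zeta+\zeta\ell/H^2\le C\log N.\tag{14}$$

*The prior.* With $t_i$ as in (F3), let $y=(-1)^{i+1}\sin t_i$ with probability $\{4J^2\sin^2(t_i/2)\}^{-1}$. Applying (F3) to $\sin Jt$ shows that these probabilities sum to one. Applying it to $\sin^kt$ gives
$$Ey=1/J,\qquad Ey^k=0\quad\text{for odd }3\le k\le J.$$
Moreover, $E|y|^q\le CJ^{-2}\sum_i\sin^{q-2}(t_i/2)\le CJ^{-q}$, because $q<1$.

Let $\Theta=ay$ with probability $\epsilon$, and $\Theta=0$ otherwise. Its mean is $\mu=\epsilon a/J=\rho/(d\varsigma)$. Draw $u$ uniformly from a fixed $N$-subset $\mathcal V\subset\mathbb G$, draw independent copies $\Theta_g$, and put
$$\theta_g=\varsigma h_u(g)\Theta_g,\qquad\vartheta_g=\varsigma h_u(g)(\Theta_g-\mu).$$
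Then $\hat\theta(v)=\hat\vartheta(v)+\rho1\{v=u\}$. Consider the event
$$\mathcal E=\Big\{\sum_g|\theta_g|^q\le\bar c,\quad\max_v|\hat\vartheta(v)|\le\rho d^{-2/9}\Big\}.$$
For its first condition,
$$E\sum_g|\theta_g|^q\le C\rho(\varsigma a/J)^{q-1}\le C\kappa\bar c(LJ)^{(1-q)/2}\le C\kappa\bar c.$$
For its second, given $u$, each $\hat\vartheta(v)$ is a sum of independent centred terms bounded by $2\varsigma a$, with total variance at most $d\epsilon\varsigma^2a^2$. Bernstein's inequality bounds the failure probability by $2d\exp(-c\,d^{5/9}\epsilon/J^2)=o(1)$. Hence $\Pr(\mathcal E)\ge0.8$.

*The observations.* On $\mathcal E$, take an equal mixture of two laws.

- **Law I.** Draw $v$ uniformly. Output $h_v$ with probability $\{1+\hat\vartheta(v)\}/2$, and zero otherwise.
- **Law II.** For each $v\in\mathcal V$, output $Hh_v$ with probability $(1+\rho1\{v=u\})/(2dH^2)$. For each $v\notin\mathcal V$, output $h_v$ with probability $1/(2d)$. Otherwise output zero.

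Law I has coordinates bounded by one. Under (G), a coordinate of Law II has exponential square moment at most $(e+1)/2+H^{-2}\le e$. Under (M), it has $\nu$th absolute moment at most $1/2+NH^{\nu-2}/d=1$.

The mixture has covariance $\frac12I+\frac14(\theta_{g+g'})$. It is admissible, and its eigenvalue at $h_u$ exceeds all others by at least $\rho/8$.

*An auxiliary experiment.* Suppose we are given $n$ draws from Law II together with
$$Z_g=\vartheta_g+\varsigma\varepsilon_g,\qquad g\in\mathbb G,$$
where the $\varepsilon_g$ are independent standard normal variables. On $\mathcal E$, these data simulate $n$ draws from the mixture within total variation $o(1)$, without knowledge of $u$ or $\theta$, as follows.

Given $\vartheta$, the variables $\sqrt{\pi/2}\,\hat Z(v)$ are independent with laws $N(\sqrt{\pi/2}\,\hat\vartheta(v),1/m)$. By sufficiency, each can be expanded into $m$ independent normal variables with the same mean and variance one. Their positivity indicators are Bernoulli variables with mean
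$$\tfrac12\{1+\hat\vartheta(v)\}+O(|\hat\vartheta(v)|^3).$$
The total Kullback–Leibler cost of these cubic errors is at most $Cmd\rho^6d^{-4/3}=o(1)$, since $n\rho^2\le Cd^{5/4}\ell$ and $\rho\le1$.

Use the indicators to generate Law I. The number needed at each $v$ is $\operatorname{Bin}(n,1/(2d))$. The probability of exhausting some supply is at most $de^{-n/(6d)}=o(1)$.

*Information about $u$.* We now work under the full prior, without conditioning on $\mathcal E$. Compare Law II with its version for $\rho=0$. By the $\chi^2$ bound and (14), the divergence of $n$ draws is at most
$$n\rho^2/(dH^2)\le C\kappa^2\log N.$$

For $Z_g/\varsigma$, use as reference the law of $\Theta^*+\varepsilon_g$, where $\Theta^*$ is $\Theta$ times an independent random sign. This reference is symmetric, so the sign $h_u(g)$ does not affect the divergence. Its density is at least half the standard normal density. The Hermite expansion of Gaussian mixtures therefore bounds the divergence of one coordinate by
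$$2\sum_{k\ge1}\frac{\delta_k^2}{k!},\qquad\delta_k=E(\Theta-\mu)^k-E(\Theta^*)^k.$$
Here $\delta_1=0$. For $k\ge2$,
$$|E(\Theta-\mu)^k-E\Theta^k|\le k\mu E(|\Theta|+\mu)^{k-1}\le\epsilon^2(4a)^k.$$
The difference $E\Theta^k-E(\Theta^*)^k$ vanishes for $2\le k\le J$, and has absolute value at most $\epsilon a^k$ for $k>J$. In the latter range $a^{2k}/k!\le e^{-k}$. Given $u$, the $d$ coordinates are independent, so their total divergence is at most
$$4d\epsilon^4e^{16a^2}+4d\epsilon^2e^{-J}\le C\zeta^{5/2}\ell^4/d+C\kappa^2\ell/\zeta\le o(1)+C\kappa^2\log N.$$

For small $\kappa$, the whole auxiliary experiment thus has divergence at most $\frac14\log N$ from a law that does not depend on $u$. By Fano's inequality, $u$ cannot be recovered with probability above $1/2$.

An estimator with risk at most $\rho/240$ on all admissible laws, applied to the simulated sample, would recover $u$ with probability at least $0.8\times0.9-o(1)>1/2$. The minimax risk over admissible laws is therefore at least $\rho/240=c\psi$. ∎
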